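# Strong vector duality for a general scalarization via a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Grad attached two conjugate vector duals to a vector optimization problem by means of convex cone-monotone scalarization functions and a vector perturbation function. For cone-convex perturbation functions, and under their regularity conditions, we prove both of their strong duality theorems by separating one point from one convex set. No scalar duality theorem and no conjugate calculus is used. The original statements ask only for cone-convexity of the objective function, although their proofs need it for the perturbation function. An example shows that they fail without this correction.

**Keywords.** vector duality, general scalarization, cone-monotone functions, separation

## 1 Introduction and preliminaries

Continuing [2] and [3], Boţ and Grad [1] constructed vector duals for a general vector optimization problem whose properly efficient solutions are defined by convex cone-monotone functions. Their main result is the strong duality statement [1, Theorem 5], together with its counterpart [1, Theorem 7(b)] for weakly efficient dual solutions. Both assert the existence of two multipliers, one for the scalarization and one for the perturbation.

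In [1] these multipliers are found one after the other. The first theorem is derived from scalar perturbational duality and the formula for the conjugate of a composition [3, Theorems 3.2.1 and 3.5.2]. The second has a separate proof, by Lagrange duality [3, Theorem 3.2.9] and again perturbational duality. Here we obtain the two multipliers together, as the coefficients of a single hyperplane, and the same argument serves both theorems. Its only nontrivial ingredient is the Hahn–Banach extension theorem.

One hypothesis has to be corrected. The two theorems are stated in [1] for a $K$-convex objective function $F$, and in this literal form they are false (Example 1). What is needed is $K$-convexity of the perturbation function $\Phi$. This is assumed in [1, Remark 2], on which the proof of [1, Theorem 5] relies, and it holds in all the strong duality statements of [1, Section 4]. We make no other change. In particular, the scalarization functions may take the value $+\infty$, need not be lower semicontinuous, and are monotone only on $F(\operatorname{dom}F)+K$. In this generality the two-step proof of [1, Theorem 5] can break down even for $K$-convex $\Phi$ (Example 2), so our argument also fills a gap.

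The ideas we combine are known. Obtaining a multiplier from a nonvertical hyperplane is the classical proof of the Lagrange multiplier rule [7, Section 8.3]. Perturbing the argument of the outer function of a composition is standard; see [5], [11, Section 2.8] and, recently, Vielma [10]. Burke, Hoheisel and Nguyen [4], following Pennanen [8], handle restricted monotonicity through the $K$-epigraph of the inner function. Both [4] and [10] work in finite dimensions, relying on the formula for the conjugate of a sum and on perturbational duality, respectively. Dinh and Long [6, Theorem 3.1] separate a point from a linear image of the $K$-epigraph of $\Phi$, for cones with nonempty interior and duals with operator variables. Our contribution is the choice of a set that also carries the scalarization function, so that no intermediate duality theorem is needed.

Let $X$, $Y$ and $V$ be real separated locally convex spaces, and let $K\subseteq V$ be a nontrivial pointed convex cone with dual cone
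$$K^*=\{v^*\in V^*:\langle v^*,k\rangle\ge 0\ \ \forall k\in K\}.$$
We write $V^\bullet=V\cup\{\infty_K\}$, where $\infty_K$ is a greatest element. Scalarization functions and elements of $K^*$ take the value $+\infty$ at $\infty_K$.

For $h:X\to V^\bullet$ put $\operatorname{dom}h=h^{-1}(V)$, and write $v^*h=v^*\circ h$ for $v^*\in K^*$. The function $h$ is *proper* if $\operatorname{dom}h\neq\emptyset$. It is *$K$-convex* exactly when the set
$$\operatorname{epi}_Kh=\{(x,u):x\in\operatorname{dom}h,\ u\in h(x)+K\}$$
is convex. Continuity of $h$ at $x\in\operatorname{dom}h$ means that the preimage of each neighbourhood of $h(x)$ in $V$ is a neighbourhood of $x$. The *conjugate* of $f:X\to\overline{\mathbb R}$ is $f^*(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\}$, and $\delta_S$ is the indicator function of a set $S$.

Given $W\subseteq V$, a function $s:V\to\overline{\mathbb R}$ is called

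- *$K$-increasing on $W$* if $s(u)\le s(v)$ whenever $u,v\in W$ and $v-u\in K$;
- *strongly $K$-increasing on $W$* if, in addition, the inequality is strict for $v-u\in K\setminus\{0\}$;
- *strictly $K$-increasing on $W$* if it is $K$-increasing on $W$, $\operatorname{int}K\ne\emptyset$, and the inequality is strict for $v-u\in\operatorname{int}K$.

The Hahn–Banach theorem [9, Theorem 3.2] says that a linear functional on a subspace, dominated there by a real-valued sublinear function $\gamma$ defined on the whole space, has a linear extension dominated by $\gamma$ everywhere. We use it in the following geometric form, whose textbook proof (cf. [9, Theorem 3.4]) we include for completeness.

**Lemma 1.** *Let $D$ be a convex set in a real topological vector space, $q\in\operatorname{int}D$ and $p\notin D$. There is a continuous linear functional $\ell$ with $\ell(p)<\ell(q)$ and $\ell(p)\le\ell(d)$ for all $d\in D$.*

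**Proof.** The set $N=q-D$ is a convex neighbourhood of $0$. Its gauge $\gamma$ is sublinear, $\gamma\le1$ on $N$, and $\gamma(q-p)\ge1$. Extending from the line $\mathbb R(q-p)$, we get a linear $\ell\le\gamma$ with $\ell(q-p)=1$. It is bounded on $N\cap(-N)$, hence continuous, and $\ell(q-d)\le1=\ell(q-p)$ for all $d\in D$. $\square$

## 2 Duality for a general scalarization via a single separation

We first recall the setting of [1]. Let $F:X\to V^\bullet$ be proper and let $\Phi:X\times Y\to V^\bullet$ satisfy $\Phi(\cdot,0)=F$. The primal problem is
$$(PVG)\qquad \operatorname*{Min}_{x\in X}F(x).$$
Put $W=F(\operatorname{dom}F)+K$. Let $\mathcal S$ be a set of proper convex functions $s:V\to\overline{\mathbb R}$ that are finite and strongly $K$-increasing on $W$. When $\operatorname{int}K\neq\emptyset$, let $\mathcal T$ be a set of proper convex functions that are finite and strictly $K$-increasing on $W$. The letter $\mathcal M$ stands for either set.

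**Definition 1.** A point $\bar x\in\operatorname{dom}F$ is an *$\mathcal M$-properly efficient solution* to $(PVG)$ if it minimizes $s\circ F$ over $X$ for some $s\in\mathcal M$.

The two vector duals maximize the last component $v$ over the feasible sets
$$(DVG_1^{\mathcal M})\qquad \mathcal B_1^{\mathcal M}=\{(s,v^*,y^*,v)\in\mathcal M\times K^*\times Y^*\times V:\ s(v)\le d_1(s,v^*,y^*)\},$$
$$(DVG_2^{\mathcal M})\qquad \mathcal B_2^{\mathcal M}=\{(s,y^*,v)\in\mathcal M\times Y^*\times V:\ s(v)\le d_2(s,y^*)\},$$
where
$$d_1(s,v^*,y^*)=-s^*(v^*)-(v^*\Phi)^*(0,y^*),\qquad d_2(s,y^*)=-(s\circ\Phi)^*(0,y^*).$$
By the definition of the conjugate,
$$d_1(s,v^*,y^*)=\inf_{w\in V,\ (x,y)\in\operatorname{dom}\Phi}\big\{s(w)+\langle v^*,\Phi(x,y)-w\rangle-\langle y^*,y\rangle\big\}.\tag{1}$$
Restricting this infimum to $w=\Phi(x,y)$ gives $d_2(s,y^*)$. Restricting it further to $y=0$, we see that
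$$d_1(s,v^*,y^*)\le d_2(s,y^*)\le s(F(x))\qquad\forall x\in X.\tag{2}$$

**Definition 2.** A feasible point of a vector dual, with last component $\bar v$, is an *efficient solution* if no feasible point has its last component in $\bar v+(K\setminus\{0\})$. When $\operatorname{int}K\ne\emptyset$, it is a *weakly efficient solution* if none has its last component in $\bar v+\operatorname{int}K$.

Weak duality is immediate, by the same argument as in [1].

**Theorem 1.** *Let $x\in\operatorname{dom}F$, and let $v$ be the last component of a point of $\mathcal B_1^{\mathcal M}$ or $\mathcal B_2^{\mathcal M}$. Then $v-F(x)\notin K\setminus\{0\}$ in the case $\mathcal M=\mathcal S$, and $v-F(x)\notin\operatorname{int}K$ in the case $\mathcal M=\mathcal T$.*

**Proof.** Otherwise $v\in W$, and the first component $s$ of the feasible point satisfies $s(F(x))<s(v)$. But feasibility and (2) give $s(v)\le s(F(x))$. $\square$

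For strong duality we use the regularity conditions of [1]:

$(RC)$ there is $x'\in\operatorname{dom}F$ such that $\Phi(x',\cdot)$ is continuous at $0$;

$(RC^{\mathcal S})$ for each $s\in\mathcal S$ there is $x'\in\operatorname{dom}F$ such that $\Phi(x',\cdot)$ is continuous at $0$ and $s$ is continuous at $F(x')$.

Parts (a) and (b) below are [1, Theorem 5] and [1, Theorem 7(b)], with the convexity hypothesis placed on $\Phi$.

**Theorem 2.** *Let $\Phi$ be $K$-convex.*

*(a) Suppose that $(RC^{\mathcal S})$ holds and that $\bar x$ is an $\mathcal S$-properly efficient solution to $(PVG)$, and put $\bar v=F(\bar x)$. Then there are $\bar s\in\mathcal S$, $\bar v^*\in K^*$ and $\bar y^*\in Y^*$ such that $(\bar s,\bar v^*,\bar y^*,\bar v)$ is an efficient solution to $(DVG_1^{\mathcal S})$ and $(\bar s,\bar y^*,\bar v)$ is an efficient solution to $(DVG_2^{\mathcal S})$.*

*(b) Suppose that $\operatorname{int}K\neq\emptyset$, that $(RC)$ holds and that $\bar x$ is a $\mathcal T$-properly efficient solution to $(PVG)$. Then the same conclusion holds with $\mathcal T$ in place of $\mathcal S$ and with weakly efficient dual solutions.*

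**Proof.** Choose $\bar s$ as in Definition 1 and put $\alpha=\bar s(\bar v)\in\mathbb R$. Since $\bar s$ is $K$-increasing on $W$, we have $\bar s\ge\alpha$ on $W$.

Take $x'$ from the regularity condition. There are $k'\in K$ and $\beta\in\mathbb R$ such that
$$\bar s\le\beta\quad\text{on a neighbourhood of }F(x')+k'.\tag{3}$$
In (a), take $k'=0$ and use the continuity of $\bar s$. In (b), take $k'\in\operatorname{int}K$; by monotonicity, $\bar s\le\bar s(F(x')+2k')$ on the neighbourhood $F(x')+\big(K\cap(2k'-K)\big)$. In both cases $\beta\ge\alpha$.

Consider the set
$$D=\{(y,\,u-w,\,t):\ (x,y,u)\in\operatorname{epi}_K\Phi,\ w\in V,\ \bar s(w)<t\}\subseteq Y\times V\times\mathbb R .$$

- $D$ is convex, being a linear image of the product of the convex sets $\operatorname{epi}_K\Phi$ and $\{(w,t):\bar s(w)<t\}$.
- $p=(0,0,\alpha)\notin D$, because $y=0$ and $u=w$ force $w\in W$, and then $\bar s(w)\ge\alpha$.
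- $q=(0,0,\beta+1)\in\operatorname{int}D$. Indeed, for $(y,z)$ near $(0,0)$ put $u=\Phi(x',y)+k'$ and $w=u-z$. By continuity $w$ lies in the neighbourhood from (3), so $(y,z,t)\in D$ for all $t>\beta$.

Let $\ell$ be given by Lemma 1. From $\ell(p)<\ell(q)$ we get $\ell(0,0,1)>0$. After a positive rescaling, therefore,
$$\ell(y,z,t)=t+\langle\bar v^*,z\rangle-\langle\bar y^*,y\rangle$$
with $\bar v^*\in V^*$ and $\bar y^*\in Y^*$. Letting $t\downarrow\bar s(w)$ in the inequality $\ell(p)\le\ell(y,u-w,t)$ gives
$$\alpha\le\bar s(w)+\langle\bar v^*,\Phi(x,y)+k-w\rangle-\langle\bar y^*,y\rangle\tag{4}$$
for all $w\in\operatorname{dom}\bar s$, $(x,y)\in\operatorname{dom}\Phi$ and $k\in K$.

By (4), $\bar v^*$ is bounded below on the cone $K$, so $\bar v^*\in K^*$. With $k=0$, (4) and (1) give $\bar s(\bar v)\le d_1(\bar s,\bar v^*,\bar y^*)$, and then $\bar s(\bar v)\le d_2(\bar s,\bar y^*)$ by (2). Both dual points are thus feasible, with last component $F(\bar x)$. By Theorem 1 they are efficient in (a) and weakly efficient in (b). $\square$

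*Remark 1.* The set $D$ is the strict epigraph of the value function
$$(y,z)\mapsto\inf\{\bar s(w):x\in X,\ w\in V,\ (x,y,w+z)\in\operatorname{epi}_K\Phi\}.$$
One could therefore also apply the fundamental duality formula [11, Theorem 2.7.1] to a doubly perturbed problem and compute the resulting conjugate. That route passes through the continuity and subdifferentiability of the value function. The proof above needs neither, and (4) with $k=0$ is already the dual constraint.

*Remark 2.* The third dual of [1] has the constraint $s(v)\le\inf_{x\in X}s(F(x))$. The pair $(\bar s,F(\bar x))$ satisfies it by Definition 1, and the proof of Theorem 1 applies unchanged. As in [1], this gives [1, Theorems 4 and 7(a)] with no further assumptions on $F$ or $\Phi$.

The first example shows that $K$-convexity of $F$ alone does not suffice in Theorem 2.

*Example 1.* Let $X=Y=V=\mathbb R$, $K=\mathbb R_+$, $\mathcal S=\mathcal T=\{\mathrm{id}\}$ and $\Phi(x,y)=x^2-y^2$. Then $F(x)=x^2$ is convex, both regularity conditions hold, and $\bar x=0$ is properly efficient. However,
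$$d_2(\mathrm{id},y^*)=\inf_{x,y\in\mathbb R}\{x^2-y^2-y^*y\}=-\infty\qquad\forall y^*\in\mathbb R.$$
By (2), neither dual has a feasible point.

The second example shows why we do not choose $\bar y^*$ first.

*Example 2.* With the same spaces and cone, let $\mathcal S=\{s\}$, where $s=|\cdot|$, and let $\Phi(x,y)=\max\{2y,y-1\}$. Then $F=0$, $W=\mathbb R_+$, and the hypotheses of Theorem 2(a) hold. We have
$$s(\Phi(x,y))=\begin{cases}1-y,&\text{if }y\le-1,\\ 2|y|,&\text{if }y\ge-1.\end{cases}$$
This function takes the values $3,2,0$ at $y=-2,-1,0$. It is thus not convex, and convex perturbational duality cannot be applied to $s\circ\Phi$.

Moreover, $d_2(s,-1)=0=\min(s\circ F)$, so $y^*=-1$ is an optimal multiplier for $s\circ\Phi$. Taking $w=0$ and $y\to-\infty$ in (1) gives $d_1(s,v^*,-1)=-\infty$ for every $v^*\ge0$. Hence this multiplier cannot be completed to a feasible point of $(DVG_1^{\mathcal S})$. The conclusion of Theorem 2(a) holds with $\bar v^*=\bar y^*=0$.

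## 3 Strong duality for particular instances of $(PVG)$

We check that Theorem 2 yields the strong duality statements of [1, Section 4] under their original hypotheses.

### 3.1 Unconstrained problems

Let $F=f+g\circ A$, where $f:X\to V^\bullet$ and $g:Y\to V^\bullet$ are proper and $K$-convex, and $A:X\to Y$ is linear and continuous. The function $\Phi^A(x,y)=f(x)+g(Ax+y)$ is $K$-convex. It satisfies $(RC)$ at every $x'\in\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$ such that $g$ is continuous at $Ax'$. Taking $Ax+y$ as a new variable gives
$$(v^*\Phi^A)^*(0,y^*)=(v^*f)^*(-A^*y^*)+(v^*g)^*(y^*).$$
Thus Theorem 2(b) yields [1, Theorem 13(b)]. If for each $s\in\mathcal S$ such an $x'$ can be chosen with $s$ continuous at $F(x')$, then Theorem 2(a) applies, which is [1, Theorem 12(b)].

### 3.2 Constrained problems

Let $S\subseteq X$ be convex and let $C\subseteq Y$ be a convex cone. Let $f:X\to V^\bullet$ be proper and $K$-convex, and let $g:X\to Y\cup\{\infty_C\}$ be proper and $C$-convex. The problem is to minimize $f(x)$ subject to $x\in S$ and $g(x)\in-C$.

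The set $G=\{(x,y)\in S\times Y:g(x)\in y-C\}$ is convex. For $(x,y)\in G$ and $z\in X$ put
$$\Phi^{CL}(x,y)=f(x),\qquad\Phi^{CFL}(x,z,y)=f(x+z),$$
and let both functions equal $\infty_K$ when $(x,y)\notin G$. Both are $K$-convex.

If $x'\in\operatorname{dom}f\cap S$ and $g(x')\in-\operatorname{int}C$, then $(x',y)\in G$ for all $y$ near $0$. So $\Phi^{CL}$ satisfies $(RC)$ at $x'$, and so does $\Phi^{CFL}$ when $f$ is continuous at $x'$. Writing $y=g(x)+c$ with $c\in C$, we find for $y^*\in C^*$ that
$$(v^*\Phi^{CL})^*(0,-y^*)=(v^*f+y^*g+\delta_S)^*(0),$$
$$(v^*\Phi^{CFL})^*(0,z^*,-y^*)=(v^*f)^*(z^*)+(y^*g+\delta_S)^*(-z^*),$$
while both left-hand sides equal $+\infty$ for $y^*\notin C^*$.

The first vector dual therefore becomes the Lagrange dual and the Fenchel–Lagrange dual of [1], respectively, and Theorem 2(b) yields [1, Theorems 15(b) and 17(b)]. If for each $s\in\mathcal S$ such an $x'$ can be chosen with $s$ continuous at $f(x')$, then Theorem 2(a) applies, which gives [1, Theorems 14(b) and 16(b)].
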